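# Lossless Targeted Influence Maximization in Symmetric Networks with a Constant Number of Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Targeted influence maximization asks for $k$ seeds that influence the largest expected number of people near an event within $\alpha$ time steps. The standard guarantee is $1-1/e-\varepsilon$, and on directed networks no extension of the deadline improves it. We show that on symmetric networks one fixed extension removes the whole loss. We assume that ties work in both directions, that delays are independent, that any user may be a seed, and that seeds forward a message only after logging in.

There is an absolute constant $C$ such that, in time polynomial in the input size and $1/\varepsilon$, a randomized algorithm finds $k$ seeds whose influence after $C$ rounds of $\alpha$ steps is at least $1-\varepsilon$ times the one-round optimum. Each round gives every tie a fresh attempt. For new-better-than-used delays, such as geometric or constant ones, the rounds can be replaced by one cascade with deadline $C\alpha$. The constant does not depend on $\varepsilon$, because we prove that the linear relaxation can be rounded with no loss for any user.

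For such delays we also obtain a constant-factor approximation for the time that $k$ seeds need to inform a whole target set with high probability. Our constant is large, $C=3\cdot10^6$. We show that two rounds already beat $1-1/e$, while beating it is NP-hard for any extension by a factor below 2.

## 1. INTRODUCTION

Influence maximization selects $k$ users of a social network so that a message given to them spreads as widely as possible. Kempe et al. [16] showed that the greedy algorithm is $(1-1/e-\varepsilon)$-approximate. The problem contains maximum coverage, so this ratio cannot be improved in general [11].

Chen et al. [9] added deadlines and login events to the problem, and Li et al. [19] added locations. Song, Hsu and Lee [22] combined the two in *targeted influence maximization*, where an organizer wants to reach people near a venue before an event starts. Their guarantee is again $1-1/e-\varepsilon$.

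An organizer can also start the campaign earlier. This raises a basic question: how much extra time makes up for being unable to compute the optimal seeds? On directed networks no amount is enough [12]. On undirected networks with deterministic delays, the problem is $k$-center with outliers, and twice the time recovers the full optimum [6, 13].

Random delays are harder. Suppose a user has $m$ seeded friends, each of whom informs her in time with probability $1/2$. She is missed with probability $2^{-m}$. A clustering algorithm would settle for one seed near her, and that seed may miss her with probability $2^{-C}$ even after $C$ attempts. To lose nothing with a fixed $C$, we must preserve reliability of every order of magnitude. We also have no spare seeds to spend on this, since on a network of isolated users extra time is worthless.

In this paper, we prove that a fixed number of rounds suffices on symmetric networks with independent delays. Our results are the following.

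- Every fractional seeding with budget $k$ can be rounded to at most $k$ seeds so that each user is influenced in $C$ rounds with at least the probability that the linear relaxation promises her for one round (Theorem 1). This holds for all event locations at once.
- An algorithm called Lossless-IM attains $1-\varepsilon$ of the one-round optimum in $C$ rounds, in fully polynomial time (Theorem 2).
- For new-better-than-used delays, the least time in which $k$ seeds can inform all target users with probability $1-1/n$ has a constant-factor approximation, with no extra seeds and no shortfall (Corollary 1).
- For such delays, the ratio $1-1/e$ can be beaten exactly when the deadline is extended by a factor of at least 2, unless NP $\subseteq$ BPP (Theorem 3).

Section 2 discusses earlier work and Section 3 defines the model. Section 4 presents the algorithm and its analysis. Section 5 examines the limits of the guarantee, and Section 6 concludes.

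## 2. RELATED WORK

Most algorithms for influence maximization keep the ratio $1-1/e-\varepsilon$ and reduce the running time, from reverse influence sampling [4] to a recent nearly linear bound for every budget [25]. For undirected independent cascade without deadlines, Khanna and Lucier [17] beat $1-1/e$ by a small constant, and Schoenebeck and Tao [21] proved APX-hardness.

Goyal et al. [12] studied the least time in which $k$ seeds reach an expected coverage $\eta$. They attain coverage $\eta-\varepsilon$ in optimal time with $1+\ln(\eta/\varepsilon)$ times as many seeds. They also showed that on directed networks extra time cannot replace these extra seeds. Theorem 2 shows that, in our model, a constant number of rounds does replace them.

For deterministic metrics, $k$-center with outliers has a 3-approximation [7] and 2-approximations [6, 13]. The lottery model of Harris et al. [13] gives a guarantee for each client and is the closest precedent for Theorem 1. Ceccarello et al. [5] studied center problems on graphs with random edges. They measure the connection of a node to a single center, and their guarantee is about the square of the optimal probability. Our objective counts the joint effect of all seeds. Redundant connection to a set of sources has been studied for deterministic graphs without deadlines [1].

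We borrow several ideas. Selecting disjoint neighborhoods in order of fractional mass comes from [6, 13], and bundles from [8]. Our two-pass selection follows the quasi-kernel construction of Chvátal and Lovász [10]. Conditioning clusters to be separated is a known device in percolation [2, 18]. The inequality behind Lemma 4 is in the style of Talagrand's control by several points [24].

To our knowledge, none of the above gives a lossless guarantee for random diffusion.

## 3. PRELIMINARIES

DEFINITION 1 (SYMMETRIC NETWORK). *A symmetric network has a finite set of points, which contains the set $V$ of $n$ users, and a finite family of channels. A channel $e$ is a set of points with a random delay $\ell_e\in\{0,1,2,\dots,\infty\}$. The delays are independent and can be sampled in polynomial time. The distance $d(a,b)$ is the least total delay of a chain of channels leading from $a$ to $b$, with $d(a,a)=0$.*

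Taking the edges of an undirected graph as channels gives independent cascade with arbitrary delays. To model logins, give each user $v$ one extra point for each of her ties. One channel joins $v$ to these points, with a geometric delay of parameter $login(v)$ on $\{1,2,\dots\}$. For each tie $\{u,v\}$, another channel joins its two points, with delay $0$ with probability $p(u,v)$ and $\infty$ otherwise. We call this the *symmetric login model*. It is the IC-L model of [9, 22] with $p(u,v)=p(v,u)$, except that a seed must also log in before she forwards the message.

A *round* replaces a set of points $A$ by the set of points within distance $\alpha$ of $A$. Let $R_j(A)$ be the result of $j$ rounds, each with fresh delays. Define

$$p_j(A,B)=\Pr[R_j(A)\cap B\ne\emptyset],\qquad q_j(A,B)=1-p_j(A,B).$$

DEFINITION 2 (TARGETED INFLUENCE MAXIMIZATION). *Given an event location $\gamma$, let $w_v=f(\gamma,l_v)\in[0,1]$ be the probability that user $v$, located at $l_v$, registers once influenced. Let*

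$$\Phi_j(S)=\sum_{v\in V}w_v\,p_j(S,v).$$

*For an integer $k\geq 1$, the optimum is $\mathrm{OPT}=\max\{\Phi_1(S):S\subseteq V,\ |S|\le k\}$.*

We write $W=\sum_v w_v$. Since a seed influences herself, $\mathrm{OPT}\ge W/n$.

For $y\in[0,1]^V$, let $y(A)$ be the total mass of the users in $A$. The *deficit* of $v$ is

$$\varphi_j(y,v)=\mathbb E\,\bigl(1-y(R_j(v))\bigr)_+ .$$

It is convex in $y$ and nonincreasing in $j$. For $x\in[0,1]^V$, let $Q_j(x,B)=\mathbb E\,q_j(S,B)$, where $S$ contains each user $u$ independently with probability $x_u$.

We use four published results.

- **Harris's inequality** [14]. Two bounded nondecreasing functions of independent variables are nonnegatively correlated.
- **The BKR inequality** [3, 20]. In a finite product space, an event of probability $p$ has $i$ witnesses on pairwise disjoint sets of coordinates with probability at most $p^i$.
- **Negative association** [15]. Suppose disjoint groups of items independently select at most one item each. Then nonincreasing functions of the selections in two disjoint sets of items are nonpositively correlated.
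- **Dependent rounding** [23]. Given $x\in[0,1]^V$ with $x(V)\le k$, one can sample in polynomial time a set $S$ with $|S|\le k$ and $\Pr[S\cap R=\emptyset]\le\prod_{u\in R}(1-x_u)$ for every $R\subseteq V$.

LEMMA 1. *For all sets of points $A,A',B,N$:*

*(a) $q_j(A,B)=q_j(B,A)$. Moreover $q_{i+j}(A,B)=\mathbb E\,q_i(A,R_j(B))$, which is the probability that independent copies of $R_i(A)$ and $R_j(B)$ are disjoint.*

*(b) $R_{i+j}(A\cup A')$ contains the union of independent copies of $R_i(A)$ and $R_j(A')$. Hence $q_{i+j}(A\cup A',B)\le q_i(A,B)\,q_j(A',B)$.*

*(c) $p_{i+j}(A,B)\ge p_i(A,N)\min_{u\in N}p_j(u,B)$.*

*(d) $q_j(A\cup A',B)\ge q_j(A,B)\,q_j(A',B)$.*

PROOF. Distances are symmetric. So the points from which $j$ given rounds lead to $B$ are those reached from $B$ by the same rounds in reverse order. This gives (a). For (b), apply the first $i$ rounds to $A$ and the last $j$ to $A'$. For (c), condition on the first $i$ rounds. Part (d) is Harris's inequality. □

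By (a), $\varphi_1(y,v)=q_1(S,v)$ when $y$ is the indicator of $S$. Minimizing $\sum_vw_v\varphi_1(y,v)$ subject to $y(V)\le k$ is therefore a relaxation of our problem. Also by (a), dependent rounding of $x$ gives $\mathbb E\,q_j(S,v)\le Q_j(x,v)$.

We next describe what a round from $A$ reveals. Let $r_e=\alpha-\min_{a\in e}d(A,a)$ be the time left when channel $e$ is first reached. Call $e$ *touched* if $r_e\ge0$, and *completed* if $\ell_e\le r_e$. A completed channel lies inside $R_1(A)$. The *record* of the round lists $r_e$ for the touched channels and $\ell_e$ for the completed ones. A possible record occurs if and only if

$$\text{completed channels have the listed delays, and the other touched channels have }\ell_e>r_e.\tag{1}$$

Indeed, under (1), induction along a chain shows that every chain from $A$ of total delay at most $\alpha$ uses only channels listed as completed. These chains determine the record.

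A delay is *new better than used* (NBU) if $\Pr[\ell>a+b]\le\Pr[\ell>a]\Pr[\ell>b]$ for all integers $a,b\ge0$. Constant delays and geometric delays on $\{1,2,\dots\}$ are NBU. This covers logins, as well as ties that are retried at every step.

LEMMA 2. *If all delays are NBU, the set of points within distance $j\alpha$ of $A$ stochastically dominates $R_j(A)$.*

PROOF. Condition on the record of the cascade up to time $i\alpha$. By (1), the delays remain independent. Completed channels lie inside the informed set, and untouched channels are fresh. Every other channel has a remaining delay $\ell_e-r_e$ that is stochastically at most a fresh delay. So the next $\alpha$ steps dominate a round from the informed set. Induction on $i$ finishes the proof. □

## 4. PROPOSED METHOD

We fix the constants

$$\theta=2^{-10},\qquad T_1=5\cdot10^4,\qquad T_2=28\cdot10^5,\qquad C=3\cdot10^6\ge T_1+T_2 .$$

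Lossless-IM (Algorithm 1) solves the relaxation and rounds it in two phases. The first phase (line 3) handles users whose deficit is below about $\theta$. It moves part of the mass onto some of these users, which we call *anchors*. The second phase (lines 4–5) rounds the remaining budget, and loses nothing for deficits of at least $\theta$. All probabilities are estimated by simulation, as described in Section 4.5.

**Algorithm 1: Lossless-IM**

```
input : network, weights w, budget k, deadline α, accuracy ε
output: seed set S
1  δ = ε/13.
2  Find y minimizing Σ_v w_v φ_1(y,v) subject to y(V) ≤ k.
3  x = AnchorSelect(y, δ).
4  Find ỹ minimizing Σ_v w_v Q_{T1}(x,v) max{φ_7(ỹ,v), θ}
   subject to ỹ(V) ≤ k − x(V).
5  x' = BundleRound(ỹ).
6  Obtain S from min{1, x + x'} by dependent rounding.
7  Repeat lines 5–6 and return the best S found.
```

### 4.1 Packing and Thinning

Our first lemma shows that users who have some chance of being isolated from each other can be assigned disjoint reachable sets. The distortion for each user depends only on her own isolation probability, however many users there are.

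LEMMA 3. *Let $K\subseteq V$, and suppose $\zeta_s=q_{2j}(K-s,s)>0$ for all $s\in K$. Let $R^s$, $s\in K$, be independent copies of the sets $R_j(s)$, and let $D$ be the event that they are pairwise disjoint. Then $\Pr[D]>0$, and:*

*(a) $\mathbb E[g(R^s)\mid D]\le\mathbb E[g(R^s)]/\zeta_s$ for every $s\in K$ and every $g\ge0$.*

*(b) For $K'\subseteq K$ and any set $B$ with $p=p_j(K',B)<1$, we have $\sum_{s\in K'}\Pr[R^s\cap B\ne\emptyset\mid D]\le p/(1-p)$.*

PROOF. We compare the independent copies with the *common experiment*, in which all sources use the same delays. Treat a channel in different rounds as different channels, and let $r^s_e$ be the time left at $e$ for source $s$. For each $e$, multiply the numbers $\Pr[\ell_e>r]$ at $r=r^s_e$, $s\in K$, omitting the smallest one. Let $\Lambda$ be the product of the results over all $e$.

Fix a tuple of records whose reachable sets are disjoint. A channel completed by one source is touched by no other. By (1), it contributes the same factor to the probability of the tuple in both experiments, and it contributes 1 to $\Lambda$. Any other channel contributes $\prod_s\Pr[\ell_e>r_e^s]$ for independent copies, and $\min_s\Pr[\ell_e>r_e^s]$ in the common experiment.

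Hence, if $\Pr[D]>0$, the law of the independent copies given $D$ is the law of the common experiment reweighted by $\Lambda\mathbf 1_D$. Longer delays decrease every $r_e^s$ and shrink every reachable set, so $\Lambda\mathbf 1_D$ is nondecreasing in the delays. By Harris's inequality,

$$\text{reweighting cannot raise the mean of a nonincreasing function of the delays.}\tag{2}$$

Let $D_s$ be the event that the copies other than $R^s$ are pairwise disjoint. By induction on $|K|$, $\Pr[D_s]>0$. By (2) applied to $K-s$, the union of those copies given $D_s$ is stochastically dominated by $R_j(K-s)$. Lemma 1(a) then gives $\Pr[D\mid D_s]\ge\zeta_s$, so $\Pr[D]>0$. Since $R^s$ is independent of $D_s$,

$$\mathbb E[g(R^s)\mathbf 1_D]\le\mathbb E[g(R^s)]\Pr[D_s]\le\mathbb E[g(R^s)]\Pr[D]/\zeta_s .$$

This proves (a).

For (b), suppose that in the common experiment $i$ disjoint reachable sets from $K'$ meet $B$. Then the event $R_j(K')\cap B\neq\emptyset$ has $i$ witnesses on disjoint sets of channels. Only $\min\{\ell_e,\alpha+1\}$ matters, so the BKR inequality bounds the probability of having such witnesses by $p^i$. By (2), the bound also holds after reweighting. Summing over $i\ge1$ gives (b). □

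An anchor will be seeded with probability close to 1, but not always equal to 1. The next lemma shows that extra rounds compensate for this.

LEMMA 4. *Let $x$ be supported on $K$, let $m\geq1$ be an integer, and suppose $(1-x_u)/x_u\le q_j(u,v)^m$ for every $u\in K$. Then $Q_{2mj}(x,v)\le q_j(K,v)^m$.*

PROOF. Put $o_u=(1-x_u)/x_u\le1$, and let $S$ be sampled from $x$. We claim that for all nonnegative functions $g,h$,

$$\mathbb E g(S)\cdot\mathbb E h(S)\le\max_{S_1,S_2\subseteq K}\ g(S_1)h(S_2)\prod_{u\in K\setminus(S_1\cup S_2)}o_u^2 .\tag{3}$$

First let $K$ have one element, with probability $x$ and ratio $o$. Use subscript 1 when it is present and 0 when it is absent. The claim is clear if $o=0$ or the maximum is 0. Otherwise scale the maximum to 1. Then $g_1h_1,\ g_1h_0,\ g_0h_1\le1$ and $t=g_0h_0\le o^{-2}$.

If $t\le1$, the left side of (3) is at most 1. If $t>1$, then $g_1h_1\le1/t$, so the left side is at most

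$$x^2/t+2x(1-x)+(1-x)^2t .$$

This is convex in $t$ and equals 1 at both $t=1$ and $t=o^{-2}$. So (3) holds for one element. For larger $K$, apply this case to the conditional means given one coordinate, and use induction on the other coordinates.

Now take $g=h=q_j(\cdot,v)^{2m}$. By Lemma 1(d),

$$q_j(S_1,v)\,q_j(S_2,v)\prod_{u\in K\setminus(S_1\cup S_2)}q_j(u,v)\le q_j(K,v).$$

So the right side of (3) is at most $q_j(K,v)^{2m}$. Finally, $Q_{2mj}(x,v)\le\mathbb E g(S)$ by Lemma 1(b). □

### 4.2 Selection of Anchors

Fix $y\in[0,1]^V$ and $\delta>0$. AnchorSelect (Algorithm 2) scans the users of small deficit twice. The forward pass accepts a user who is poorly connected to those already accepted. The backward pass keeps an accepted user who is also poorly connected to those already kept. Between the two thresholds of a test, either decision is allowed.

**Algorithm 2: AnchorSelect($y,\delta$)**

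```
1  For each v, find b_v with φ_2(y,v) + δ ≤ b_v ≤ φ_2(y,v) + 2δ.
2  List the users with b_v ≤ θ by nondecreasing b_v. Set A = K = ∅.
3  foreach v in the list do
4      Add v to A if q_8(A,v) > b_v^(1/12).
       Do not add it if q_8(A,v) < b_v^(1/10).
5  foreach s in A, in reverse order, do
6      Add s to K if q_8(K,s) > 2 b_s^(1/2).
       Do not add it if q_8(K,s) < b_s^(1/2).
7  For s in K, set ζ_s = q_8(K−s, s) and x_s = 1 − φ_4(y,s)/ζ_s.
8  Return x, with x = 0 outside K.
```

The anchors are the members of $K$.

LEMMA 5. *For $s\in K$ we have $\zeta_s\ge b_s^{3/5}$, $x_s\ge1/2$ and $Q_{48}(x,s)\le\varphi_4(y,s)\,\zeta_s^2$. For $s\in A\setminus K$ we have $Q_{48}(x,s)\le b_s/4$. In particular, $Q_{48}(x,s)\le b_s$ for all $s\in A$.*

PROOF. For $s\in K$, split $K-s$ into the anchors before and after $s$. The two tests and Lemma 1(d) give $\zeta_s\ge b_s^{1/10}b_s^{1/2}$. Hence $1-x_s\le b_s^{2/5}\le1/16$.

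Let $u\in K$ and $s\in A$ be distinct. The later of the two passed the forward test, and its $b$-value is at least $b_u$. So $q_8(u,s)\ge b_u^{1/10}$, and

$$(1-x_u)/x_u\le2b_u^{2/5}\le b_u^{3/10}\le q_8(u,s)^3 .$$

Let $x^{-s}$ be $x$ with coordinate $s$ set to 0. Lemma 4 gives $Q_{48}(x^{-s},s)\le q_8(K-s,s)^3$. If $s\in K$, then $Q_{48}(x,s)\le(1-x_s)\zeta_s^3=\varphi_4(y,s)\zeta_s^2$. If $s\notin K$, the backward test gives $Q_{48}(x,s)\le8b_s^{3/2}\le b_s/4$. □

We now show that the anchors can be paid for out of $y$. Apply Lemma 3 to $K$ with $j=4$. Define the *claim* of anchor $s$ on user $u$ by

$$c_s(u)=y_u\,\mathbb E\left[\frac{\mathbf 1[u\in R^s]}{\max\{1,y(R^s)\}}\ \middle|\ D\right].$$

Let $c=\sum_{s\in K}c_s$ and $y'=y-c$. The sets $R^s$ are disjoint on $D$, so $y'\ge0$. We have $c_s(V)=\mathbb E[\min\{1,y(R^s)\}\mid D]$, so Lemma 3(a) gives

$$x_s\le c_s(V)\le1,\qquad\text{and hence}\qquad x(V)+y'(V)\le y(V).\tag{4}$$

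Also $c_s(B)\le\Pr[R^s\cap B\ne\emptyset\mid D]$. So by Lemma 3(b), for $K'\subseteq K$ and any set $B$,

$$p_4(K',B)\ge\frac{\kappa}{1+\kappa},\qquad\text{where }\kappa=\sum_{s\in K'}c_s(B).\tag{5}$$

The event $D$ may be exponentially unlikely, but the algorithm never samples it. We need $y'$ only as a feasible solution for line 4 of Algorithm 1.

### 4.3 Effect of the Anchors on Other Users

Put $F_v=Q_{T_1}(x,v)$ and $t_v=\varphi_1(y,v)+3\delta$. Note that $t_v\ge b_v$. We say that $v$ is *served* if

$$F_v\cdot\max\{\varphi_7(y',v),\theta\}\le t_v .$$

We will show that every user is served. The delicate case is a user whose deficit nearly equals that of the anchor on which she relies, since relaying through the anchor adds a small chance of failure. The next lemma says that, if extra rounds hardly reduce a small deficit, then almost a unit of mass is reached very reliably.

LEMMA 6. *Let $N\subseteq V$ contain every user $u$ with $q_j(u,v)\le\tau$. Let $R,R'$ be independent copies of $R_j(v)$. Put $\varphi=\varphi_j(y,v)$ and $M=\mathbb E\min\{1,y(R'\setminus R)\}$. Then*

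$$M\ge\tau\,(1-\varphi-y(N))\qquad\text{and}\qquad\varphi-\varphi_{2j}(y,v)\ge\varphi M .$$

PROOF. Fix $R'$, and scale the mass on $R'\setminus N$ down to a total of $\min\{1,y(R'\setminus N)\}$. This total is at least $\min\{1,y(R')\}-y(N)$. Each user outside $N$ is missing from $R$ with probability more than $\tau$. Taking expectations gives the first inequality.

Adding $R'$ to $R$ lowers $(1-y(R))_+$ by at least $(1-y(R))_+\cdot\min\{1,y(R'\setminus R)\}$. For fixed $R'$, both factors are nondecreasing in the delays that generate $R$. Harris's inequality and Lemma 1(b) give the second inequality. □

LEMMA 7. *Let $\beta=\min\{b_v,\theta\}$. Suppose some $E\subseteq A$ satisfies $q_{500}(E,v)\le\beta^4$, and $b_s\le\beta$ for all $s\in E$. Then $v$ is served.*

PROOF. Let $s\in E$ maximize $Q_{48}(x,\{s,v\})$. With probability at least $1-\beta^4$, the set $R_{500}(v)$ contains a member of $E$ as well as $v$. Lemmas 1(a) and 5 give

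$$F_v\le\beta^4+Q_{48}(x,\{s,v\})\le\beta^4+\beta.\tag{6}$$

Put $\Delta_v=\varphi_1(y,v)-\varphi_2(y,v)$ and $\Delta_s=\varphi_2(y,s)-\varphi_4(y,s)$. The definition of $b_v$ gives

$$t_v\ge\beta+\Delta_v+\delta.\tag{7}$$

By (6) and (7), we have $F_v\le t_v$ unless

$$t_v<\beta+\beta^4\qquad\text{and}\qquad Q_{48}(x,\{s,v\})>\beta-\beta^4 .$$

So assume both inequalities. The first implies $\Delta_v+\delta<\beta^4$. Since $\varphi_1(y,v)\ge b_v-2\delta$, it also implies $\beta/2\le\varphi_1(y,v)\le2\beta$.

The second, with Lemma 5, implies $s\in K$ and $\varphi_4(y,s)\zeta_s^2>\beta-\beta^4$. Since $\varphi_2(y,s)\le\beta$, we obtain $\Delta_s<\beta^4$, $\varphi_2(y,s)\ge\beta/2$ and $\zeta_s>1-\beta^3$. Every anchor is seeded with probability at least $1/2$, so

$$\beta-\beta^4<(1-x_s)\,Q_{48}(x^{-s},\{s,v\})\le\frac{\beta}{1-\beta^3}\Bigl(1-\tfrac12\,p_{48}(K-s,\{s,v\})\Bigr).$$

It follows that

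$$p_{48}(K-s,\{s,v\})\le4\beta^3.\tag{8}$$

Let $\Delta=\Delta_s+\Delta_v+\delta$ and $\tau=40\Delta/\beta$, so that $0<\tau\le80\beta^3$. Define

$$N_v=\{u\in V:q_1(u,v)\le\tau\},\qquad N_s=\{u\in V:q_2(u,s)\le\tau\}.$$

By Lemma 6, each of these sets has $y$-mass at least $1-2\beta-2\Delta/(\tau\beta)\ge0.9$. There are two cases.

- **Case 1. $N_s$ and $N_v$ intersect.** Lemma 1(c) gives $q_3(s,v)\le2\tau$. Hence $q_6(s,v)\le4\tau^2\le12800\beta^2\Delta\le\Delta$. By Lemma 5 and (7),
$$F_v\le Q_{48}(x,s)+q_6(s,v)\le\varphi_4(y,s)+\Delta=\varphi_2(y,s)+\Delta_v+\delta\le t_v .$$

- **Case 2. $N_s$ and $N_v$ are disjoint.** By (8) and Lemma 1(c), $p_4(K-s,N_s\cup N_v)\le5\beta^3$. By (5), the anchors other than $s$ claim at most $0.05$ from $N_s\cup N_v$.

  If $c_s(N_v)\le1/2$, take $N=N_v$. Otherwise take $N=N_s$. In the latter case $c_s(N_s)\le1/2$ by (4), and $p_4(s,N_v)\ge1/3$ by (5). Each $u\in N_s$ then reaches $v$ through $s$ and $N_v$ in $2+4+1$ rounds with probability at least $(1-\tau)^2/3$.

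  In both cases $y'(N)\ge0.35$, and $p_7(u,v)\ge0.3$ for all $u\in N$. Hence $\varphi_7(y',v)\le0.9$. By (6), $v$ is served, since $0.9(\beta+\beta^4)\le\beta\le t_v$. □

LEMMA 8. *Every user is served.*

PROOF. If $v\in A$, then $F_v\le b_v\le t_v$ by Lemma 5.

If $b_v\le\theta$ and $v\notin A$, let $E$ be the set of users accepted before $v$. Then $q_8(E,v)\le b_v^{1/12}$, so $q_{384}(E,v)\le b_v^4$ and Lemma 7 applies.

Now let $b_v>\theta$, and put $L=\mathbb E\min\{1,c(R_1(v))\}$. By Lemma 1(a) and (5),

$$p_5(K,v)=\mathbb E\,p_4(K,R_1(v))\ge L/2 .$$

If $L\ge1/2$, then $q_{500}(K,v)\le(3/4)^{100}\le\theta^4$, and Lemma 7 applies with $E=K$.

If $L<1/2$, take $i=8/\theta$, so that $5i+48\le T_1$. Then

$$q_{5i}(K,v)\le(1-L/2)^i\le\frac1{1+iL/2}=\frac{\theta}{\theta+4L}.$$

Every anchor $s$ has $Q_{48}(x,s)\le\theta$. Therefore

$$F_v\le\theta+(1-\theta)\frac{\theta}{\theta+4L}=\frac{\theta(1+4L)}{\theta+4L}\le\frac{\theta}{\theta+L}\le\frac{t_v}{t_v+L},$$

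where we used $4\theta+4L\le3$ and $t_v\ge\theta$. Removing the claims raises the one-round deficit by at most $L$. So $\max\{\varphi_7(y',v),\theta\}\le t_v+L$, and $v$ is served. □

### 4.4 Bundle Rounding

BundleRound (Algorithm 3) rounds an arbitrary vector $y\in[0,1]^V$. It groups mass that is well connected to a common user, so that such mass does not produce redundant seeds. Let $\eta=\theta/5$.

**Algorithm 3: BundleRound($y$)**

```
1  For each v, find a set H_v that contains every user u with
   p_7(u,v) ≥ η and no user with p_7(u,v) < η/2.
   Set m_v = min{1, y(H_v)}.
2  foreach v, by nonincreasing m_v, do
3      if H_v is disjoint from H_s for every earlier center s then
4          Make v a center. Set aside a portion U_v of the mass
           on H_v, of total m_v, as its bundle.
5  In each bundle of positive mass, pick a user in proportion to
   her share, and move the whole bundle to her.
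6  Return the resulting vector x', with entries capped at 1.
```

LEMMA 9. *The output satisfies $x'(V)\le y(V)$, and $\mathbb E\,Q_{T_2}(x',v)\le\max\{\varphi_7(y,v),\theta\}$ for every $v$.*

PROOF. The first claim is clear. Split the mass of each user into two *atoms*: her share in a bundle, and the rest. We identify an atom with its user when discussing reachability. Form a set $S$ as follows. Each bundle selects at most one atom, choosing $a$ with probability $y_a$. Each atom $a$ outside the bundles is selected with probability $y_a$. These choices are independent. A sample from $x'$, averaged over line 5, stochastically dominates $S$. Also, $S$ avoids any set of atoms $B$ with probability at most $e^{-y(B)}$.

Fix $v$. Write $\varphi=\varphi_7(y,v)$, $\psi=\max\{\varphi,\theta\}$ and $\pi_a=p_7(a,v)$. Some center $s$, possibly $v$ itself, has $H_s\cap H_v\ne\emptyset$ and $m_s\ge m_v$. Let $U=U_s$, let $H$ be the set of atoms of users in $H_v$, and let $Z=U\cup H$. Put

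$$h=\sum_{a\in Z}y_a\pi_a,\qquad\lambda=\mathbb E\min\{1,y(R_7(v)\setminus Z)\}.$$

Then $1-h\le\varphi+\lambda$.

Let $I=10^5$, so that $T_2=28I$ and $e^{-\eta I/2}\le\eta/3$. By Lemma 1(b) and negative association,

$$\mathbb E\,q_{T_2}(S,v)\le P\cdot G,\qquad P=\mathbb E\,q_{21I}(S\cap Z,v),\quad G=\mathbb E\,q_{7I}(S\setminus Z,v).$$

*Bound on $P$.* An atom of $U$ can reach $v$ in three links, through $s$ and a user of $H_s\cap H_v$. An atom of $H$ needs one link. Each link fails in $7I$ rounds with probability at most $\eta/3$. So $q_{21I}(a,v)\le\eta$ for all $a\in Z$.

If $m_v\ge1-4\eta$, this gives $P\le1-m_s+\eta\le\theta$. Otherwise $m_v=y(H)$. Put $\mu=y(H\setminus U)\le1$ and $\xi=m_s-m_v$, so that $y(U\setminus H)=\mu+\xi$. If $U$ selects nothing, the atoms of $H\setminus U$ succeed with probability at least $(1-\eta)(1-e^{-\mu})\ge\mu/2$. Hence

$$P\le\sum_{a\in U\cap H}y_a(1-\pi_a)+\eta(\mu+\xi)+(1-m_s)(1-\mu/2).$$

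Atoms outside $H$ have $\pi_a<\eta$, so

$$1-h\ge\sum_{a\in U\cap H}y_a(1-\pi_a)+(1-m_s)+\xi-\eta(\mu+\xi).$$

Subtracting, and using $(1-2\eta)\xi\ge\mu\xi/2$, we get

$$1-h-P\ge\mu\Bigl(\frac{1-m_v}{2}-2\eta\Bigr)\ge0 .$$

In both cases $P\le\psi+\lambda$.

*Bound on $G$.* Let $Y_i$ be the mass outside $Z$ in the union of $i$ independent copies of $R_7(v)$, and let $G_i=\mathbb E\,e^{-Y_i}$. Then $G\le G_I$.

Atoms outside $Z$ have $\pi_a<\eta$. So, given the first $i$ copies, the mean of $\min\{1,Y_{i+1}-Y_i\}$ is at least $\lambda-\eta Y_i$. For $t\ge0$ we have $e^{-t}\le1-\frac12\min\{1,t\}$ and $te^{-t}\le1-e^{-t}$. These give

$$G_{i+1}\le G_i-\frac\lambda2G_i+\frac\eta2(1-G_i).$$

Solving this recursion from $G_0=1$,

$$G_I\le\frac{\eta+\lambda e^{-\eta I/2}}{\eta+\lambda}\le\frac{\eta(1+\lambda)}{\eta+\lambda}.$$

Finally, $(\psi+\lambda)\,\eta(1+\lambda)\le\psi(\eta+\lambda)$, because $\eta(1+\psi+\lambda)\le3\eta\le\psi$. Thus $PG\le\psi$. □

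### 4.5 Performance Bound and Time Complexity

THEOREM 1. *For every symmetric network and every $y\in[0,1]^V$ with $y(V)\le k$, there is a random set $S$ of at most $k$ users such that, for every user $v$,*

$$\mathbb E\,p_C(S,v)\ge\mathbb E\min\{1,y(R_1(v))\}.$$

PROOF. Fix $\delta>0$. Take $x$ and $y'$ from Section 4.2, and let $x'$ be the output of BundleRound on $y'$. By (4), $x+x'$ has mass at most $k$. Obtain $S$ from $\min\{1,x+x'\}$ by dependent rounding. An independent sample from this vector dominates the union of independent samples from $x$ and $x'$. So Lemmas 1(b), 9 and 8 give

$$\mathbb E\,q_C(S,v)\le Q_{T_1}(x,v)\max\{\varphi_7(y',v),\theta\}\le\varphi_1(y,v)+3\delta.\tag{9}$$

The distributions on sets of at most $k$ users form a compact set, so we may let $\delta\to0$. □

Below, "with high probability" means that the failure probability can be made any $\rho>0$ at a cost polynomial in $\log(1/\rho)$.

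THEOREM 2. *On a symmetric network, Lossless-IM runs in time polynomial in the input size and $1/\varepsilon$. With high probability it returns at most $k$ seeds with*

$$\Phi_C(S)\ge\mathrm{OPT}-\varepsilon W .$$

*With accuracy $\varepsilon/n$, this gives $\Phi_C(S)\ge(1-\varepsilon)\mathrm{OPT}$. If all delays are NBU, the same bounds hold for a single cascade from $S$ with deadline $C\alpha$.*

PROOF. A round is simulated by one shortest-path computation. True and empirical deficits are 1-Lipschitz in $y$ in the $\ell_1$ norm. Apply Hoeffding's inequality on a grid of spacing $\delta/(4n)$. With polynomially many samples, all deficits are then estimated within $\delta$, uniformly in $y$. With these samples, lines 2 and 4 are linear programs of polynomial size.

In AnchorSelect, $b_v\ge\delta$. So the two thresholds of each test differ by at least $\delta/10$, and every $\zeta_s\ge\delta$. Polynomially many fresh samples therefore decide the tests and estimate each $x_s$ from below within $\delta/n$. They also determine the sets $H_v$ and estimate each $Q_{T_1}(x,v)$ within $\delta$.

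We now add up the errors in the expected weight of missed users.

- Line 2 gives $\sum_vw_v\varphi_1(y,v)\le W-\mathrm{OPT}+2\delta W$.
- The vector $y'$ is feasible in line 4. By Lemma 8, its objective exceeds this sum by at most $3\delta W$, plus $\delta W$ for the error in $x$.
- The sampled objective in line 4 is accurate within $2\delta W$, so $\tilde y$ loses at most $4\delta W$ against $y'$.

The first inequality of (9) also holds with $\tilde y$ in place of $y'$. So the mean of $W-\Phi_C(S)$ after line 6 is at most $W-\mathrm{OPT}+10\delta W$.

By Markov's inequality, one run of lines 5–6 exceeds its mean by at most $\delta W$ with probability at least $\delta/(1+\delta)$. Polynomially many runs contain such a run with high probability. Choosing among them with estimates accurate within $\delta W$ costs another $2\delta W$. The total is $13\delta W=\varepsilon W$.

The last two claims follow from $\mathrm{OPT}\ge W/n$ and Lemma 2. □

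Since $C$ does not grow as $\varepsilon$ shrinks, we can ask that nobody in the target region be missed.

COROLLARY 1. *Consider a symmetric network with NBU delays, $n\ge2$ users and a target set $V_0\subseteq V$. Let $T$ be the least positive deadline by which some $k$ seeds influence all of $V_0$ with probability at least $1-1/n$, and assume that $T$ is finite. In time polynomial in the input size and $\log T$, we can find with high probability at most $k$ seeds that do so by time $8CT$.*

PROOF. Let $w$ be the indicator of $V_0$ and let $\varepsilon=n^{-4}$. Run Lossless-IM for $\alpha=1,2,4,\dots$. Each time, estimate within $1/(4n)$ the expected number of targets missed by time $C\alpha$. Stop when the estimate is at most $3/(4n)$. The returned seeds then miss some target with probability at most $1/n$.

If $\alpha\ge4T$, then by Lemmas 2 and 1(b) the optimal seeds miss each target by time $\alpha$ with probability at most $n^{-4}$. By Theorem 2, our seeds miss at most $2n^{-3}\le1/(2n)$ targets in expectation. So we stop at some $\alpha<8T$. □

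## 5. LIMITS OF THE GUARANTEE

Our results are theoretical, and we report no experiments. In this section we examine shorter extensions and the role of the assumptions.

### 5.1 Short Extensions of the Deadline

THEOREM 3. *(a) For fixed $c\in[1,2)$ and $\varepsilon>0$, it is NP-hard to find $k$ seeds whose influence by time $c\alpha$ is at least $(1-1/e+\varepsilon)\mathrm{OPT}$. This holds in the symmetric login model with all probabilities equal to 1.*

*(b) On every symmetric network, a polynomial-time algorithm finds with high probability at most $k$ seeds with $\Phi_2(S)\ge0.635\,\mathrm{OPT}$. For NBU delays, the bound holds for a single cascade with deadline $2\alpha$.*

PROOF. (a) Take an instance of maximum coverage. Create a user for each set and each element, and join each set to each of its elements by a separate path of $L$ ties. Give weight 1 to the elements and 0 to all other users. A user $h\ge1$ ties away from the nearest seed is influenced at time $h+1$.

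Let $\alpha=L+1$, so that OPT is at least the optimal coverage. Choose $L$ with $c(L+1)<2L+1$. By time $c\alpha$, a seed reaches only elements fewer than $2L$ ties away, and these all belong to a single set. So any $k$ seeds yield $k$ sets that cover at least as many elements. The claim follows from the NP-hardness of approximating maximum coverage within $1-1/e+\varepsilon$ [11].

(b) Let $y$ be the solution in line 2 of Algorithm 1, and put $z_v=1-\varphi_1(y,v)$. Find sets $N_v$ that contain every user $u$ with $q_1(u,v)\le0.1$ and none with $q_1(u,v)>0.11$. Put $m_v=\min\{1,y(N_v)\}$.

Our first candidate is $y$ itself. Use the notation of Lemma 6 with $j=1$, and let $g=1-\mathbb E\,e^{-y(R)}\ge(1-1/e)z_v$. Harris's inequality, applied for fixed $R'$, gives

$$1-Q_2(y,v)\ge1-\mathbb E\,e^{-y(R\cup R')}\ge g+(1-g)(1-1/e)M .$$

The right side increases with $g$, so it is at least $0.6321z_v+0.232M$. By Lemma 6,

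$$1-Q_2(y,v)\ge0.6321z_v+0.0232(z_v-m_v).$$

For the second candidate, choose disjoint sets $N_s$ greedily by nonincreasing $m_s$, and put mass $x_s=m_s$ on each chosen $s$. Then $x(V)\le k$. Every $v$ has a chosen $s$ with $N_s\cap N_v\ne\emptyset$ and $m_s\ge m_v$. Hence $1-Q_2(x,v)\ge0.89^2m_v$.

Mixing the two candidates with probabilities $0.97$ and $0.03$ influences each $v$ with probability at least $0.6356z_v$. Apply dependent rounding and repetition as in Theorem 2, with $\delta$ a small enough multiple of $1/n$. Lemma 2 gives the last claim. □

### 5.2 Symmetry and Repeated Attempts

Symmetry cannot be dropped. Direct an edge from each set of a coverage instance to its elements. The cascade ends after one step, so $1-1/e$ remains the limit for every extension [11, 12].

It is also necessary that seeds log in. Make the edges of that instance undirected, and give the sets login probability 0 and the elements login probability 1. If seeds could forward without logging in, as in the original IC-L model, this would again be maximum coverage for any number of rounds.

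Finally, rounds cannot be replaced by one long cascade for arbitrary delays. Suppose each tie is tried only once and all login probabilities are 1. A deadline of $n$ then never binds, so extending it has no effect, and the problem is APX-hard [21].

## 6. CONCLUSIONS

We have shown that, on symmetric networks with independent delays, a fixed number of rounds fully compensates for the hardness of choosing seeds. The linear relaxation can be rounded with no loss for any user and no extra seeds, and the rounding can be carried out in fully polynomial time up to any accuracy. For NBU delays, the rounds amount to a constant-factor extension of the deadline.

The best constant is open. Our results place it between 2 and $3\cdot10^6$, and we have not tried to optimize the upper bound. It would also be useful to obtain the guarantee in nearly linear time, and to learn whether it holds when only some users may be seeds.
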